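# Rank Defects of Convex Systems Along Hölder Continuous Implicit Functions

Claude

*Autonomous unpublished manuscript*

We consider a system $G(x,y)=\mathbf 0$ of convex $C^1$ equations, $x\in\mathbb R^n$, $y\in\mathbb R^m$, with a locally $\alpha$-Hölder solution $y(x)$, $\alpha<1$. Let $E$ be the set of parameters at which $\nabla_yG$ has rank $p$ and $\nabla G$ has rank at least $p+r$, where $1\le r\le n$ and $1\le p\le m-r$. Put $s=(m-p)\min\{1-\alpha,1/2\}$.

For $s>r$ we construct additively separated systems with $E=\mathbb R^n$. For $s\le r$ the set $E$ always has $(n-r+s)$-dimensional Hausdorff measure zero, and this exponent cannot be lowered. This determines how far a gradient implication of Würker extends to Hölder continuous solutions and to any number of equations. For $C^3$ systems we also find the sharp exponents, $1/2$ and $1/3$, at a single point.

*Keywords:* convex function, implicit function, Hölder continuity, critical values

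*Mathematics Subject Classification:* 26B10, 26B25, 28A78, 58K05

## 1. Introduction

The active constraints of a convex parametric program form a system of convex equations whose Jacobian may be singular. One would still like to differentiate such a system along a given solution, at least formally.

We consider the system

$$G_i(x,y)=0,\qquad i=1,\dots,k,\tag{1}$$

where the $G_i$ are convex $C^1$ functions on an open convex subset of $\mathbb R^n\times\mathbb R^m$. For $0\le\alpha<1$, an *$\alpha$-solution* is a continuous solution $y(x)$ on an open set $U\subseteq\mathbb R^n$ which is locally Hölder continuous with exponent $\alpha$. For $\alpha=0$ this means continuity only. The *defect* at $x$ is

$$\delta(x)=\operatorname{rank}\nabla G(x,y(x))-\operatorname{rank}\nabla_yG(x,y(x)).$$

It vanishes exactly when the equation of implicit differentiation, $\nabla_xG+\nabla_yG\cdot V=\mathbf 0$, has a solution $V$. We write

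$$E_{p,r}=\{x\in U:\ \operatorname{rank}\nabla_yG(x,y(x))=p,\ \delta(x)\ge r\},\qquad \vartheta=\min\{1-\alpha,\tfrac12\}.$$

Our main result, Theorem 3.3, gives a system with $E_{p,r}=\mathbb R^n$ whenever $p\ge1$, $1\le r\le n$ and $(m-p)\vartheta>r$. Theorem 2.3 shows that the last inequality is necessary.

The closest constructions in the literature go back to Whitney [10], who found a function that is not constant on an arc of critical points. Norton [7] treated fractal quasi-arcs, and Ainouline [1] treated vector valued functions on connected critical sets. Hölder embeddings of snowflake type are studied in [2]. For differences of convex functions of one or two variables, Morse–Sard theorems are proved in [8] and, following Landis, in [9].

A $C^2$ example can be made locally convex by adding a quadratic function. For $\alpha>1/2$, however, $C^2$ systems have no defect at all (Theorem 2.1). We therefore build a convex function together with an $r$-dimensional fractal surface, so that the Hessian grows in every direction on approaching the surface.

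Our starting point is the following result of Würker.

**Theorem 1.1.** *Let $n=1$, $k=2$ and $G_i(x,y)=g_i(x)+h_i(y)$. Let $y(x)$ be a continuous solution near $\bar x$, differentiable for $x\ne\bar x$, and put $\bar y=y(\bar x)$. If $y'$ is bounded near $\bar x$, or $\nabla h_1(\bar y)=\mathbf 0$, or $m=1$, then*

$$\nabla h_1(\bar y)=\nabla h_2(\bar y)\quad\Longrightarrow\quad\nabla g_1(\bar x)=\nabla g_2(\bar x).\tag{2}$$

**Remark.** This is Theorem 3.1 of [11]. That paper also gives a version for $n>1$ and an example in which (2) fails at one point. Every failure of (2) is a point of positive defect. Below we do not assume that $y(x)$ is differentiable anywhere.

## 2. General convex systems

Fix $\bar x\in U$, and let $p$ be the rank of $\nabla_yG$ there. Gradients are evaluated at $(x,y(x))$. Number the equations so that $\nabla_yG_1,\dots,\nabla_yG_p$ are independent at $\bar x$. Let $H\subseteq\mathbb R^m$ be their span at $\bar x$, and let $\pi$ be the orthogonal projection onto $H^\perp$.

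At nearby points where the rank is still $p$, we have $\nabla_yG_i=\sum_{j\le p}c_{ij}(x)\nabla_yG_j$ for $i>p$, with continuous coefficients. Put

$$b_i(x)=\nabla_xG_i-\sum_{j\le p}c_{ij}(x)\nabla_xG_j,\qquad i>p.\tag{3}$$

These vectors span a space of dimension $\delta(x)$.

**Theorem 2.1.** *Let $y(x)$ be a continuous solution of* (1), *let $r=\delta(\bar x)\ge1$, and put $\omega(x)=\|y(x)-y(\bar x)\|$. Then, as $x\to\bar x$:*

(i) *$1\le p\le m-r$, and $\omega(x)$ is not $O(\|x-\bar x\|)$.*

(ii) *If $G$ is $C^2$, then $\omega(x)$ is not $o(\|x-\bar x\|^{1/2})$.*

(iii) *If $G$ is $C^3$ and $p+r=m$, then $\omega(x)$ is not $o(\|x-\bar x\|^{1/3})$.*

**Proof.** Translate $(\bar x,y(\bar x))$ to the origin. If $p=0$, convexity gives $0=G_i(x,y(x))\ge\langle\nabla_xG_i(\mathbf 0),x\rangle$ for all small $x$. Then $\nabla G(\mathbf 0)=\mathbf 0$, contrary to $r\ge1$.

Keep the first $p$ equations and $r$ further ones with independent vectors $b_i(\mathbf 0)$. Restrict $x$ to the span $X$ of these vectors. At the origin, the Jacobian of this subsystem with respect to $X\times H$ is invertible, and its derivative with respect to $v\in H^\perp$ is zero.

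By the implicit function theorem, its small solutions satisfy $x=F(\pi y)$, where $F:H^\perp\to X$ is defined near the origin, is as smooth as $G$, and has $F(\mathbf 0)=\mathbf 0$, $DF(\mathbf 0)=\mathbf 0$. Thus $\gamma(x)=\pi y(x)$ satisfies $F(\gamma(x))=x$.

Since $\gamma$ is continuous and injective, invariance of domain gives $r\le m-p$. Moreover $\|x\|=o(\|\gamma(x)\|)$, and $\|x\|=O(\|\gamma(x)\|^2)$ in the $C^2$ case. This proves (i) and (ii).

In case (iii), $\gamma$ is a homeomorphism between neighborhoods of the origin, and $F$ is its inverse. Suppose that $\omega(x)=o(\|x\|^{1/3})$. Then $\|v\|^3=o(\|F(v)\|)$. Let $Q$ be the quadratic Taylor term of $F$. On the boundary of a small ball we have $\|F-Q\|<\|F\|$, so $Q$ has the same Brouwer degree as $F$, namely $\pm1$. But the preimages of a small nonzero regular value of $Q$ come in pairs $\pm v$. Hence the degree is even, a contradiction. □

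**Remark.** Part (i) contains the three cases of Theorem 1.1. For $m=2$ and $C^3$ data, (i) and (iii) show that every Hölder exponent above $1/3$ implies (2). This explains Examples 3.2 and 3.3 of [11]. In the first the exponent is $1/2$ and (2) holds. In the second it is $1/3$ and (2) fails.

To estimate the size of $E_{p,r}$ we need a covering lemma. Its chaining argument is familiar from borderline cases of Sard's theorem (cf. [4]).

**Lemma 2.2.** *Let $E\subseteq\mathbb R^n$, $e\ge0$, $d\ge1$ and $\beta>1$. Suppose that bounded maps $w:E\to\mathbb R^e$ and $\zeta:E\to\mathbb R^d$ satisfy*

$$\|x'-x\|\le C\big(\|w(x')-w(x)\|+\|\zeta(x')-\zeta(x)\|^\beta\big),\qquad x,x'\in E.\tag{4}$$

*Then $\mathcal H^{e+d/\beta}(E)=0$.*

**Proof.** Let $A=(w,\zeta)(E)$ and fix an integer $l\ge1$. For small $t$, tile $\mathbb R^e\times\mathbb R^d$ by boxes with sides $t^\beta$ in the first $e$ directions and $t$ in the others. Cut these sides into $\lceil l^\beta\rceil$ and $l$ equal parts, respectively. Call a box *full* if each resulting cell meets $A$.

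By (4), the preimage of a box has diameter $O(t^\beta)$. Its contribution to the Hausdorff sum is therefore at most a constant times the volume of the box. A box that meets $A$ but is not full has a fixed fraction of its volume, depending on $l$, in the set $\{0<\operatorname{dist}(\cdot,A)\le C't\}$. The volume of this set tends to zero with $t$. So these boxes contribute $o(1)$.

Put $\eta=l^{1-\beta}$. Cut each full box into $O(\eta^{-e})$ parts whose first $e$ sides are at most $\eta t^\beta$. Two points of one part are joined by a chain of $O(l)$ neighboring cells of the box, all of which meet $A$. By (4), the preimage of the part has diameter $O(l(t/l)^\beta)=O(\eta t^\beta)$.

Hence a full box contributes $O(\eta^{d/\beta})$ times its volume, with a constant independent of $l$ and $t$. The total volume of the full boxes is bounded. Let $t\to0$ and then $l\to\infty$. □

**Theorem 2.3.** *Let $y(x)$ be an $\alpha$-solution of* (1), *let $p<m$ and $1\le r\le n$. Then*

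$$\mathcal H^{\,n-r+(m-p)\vartheta}(E_{p,r})=0.$$

**Proof.** It suffices to work near a point $\bar x\in E_{p,r}$. Choose continuous weights $\lambda_i(x)$ with $\lambda_i(\bar x)=1$ such that

$$\nu(x)=\sum_i\lambda_i(x)\nabla_yG_i$$

has a constant component in $H$. This is done by setting $\lambda_i=1$ for $i>p$ and solving an invertible linear system for the other weights. We may assume $\lambda_i\ge1/2$. Put $a(x)=\sum_i\lambda_i(x)\nabla_xG_i$.

Let $x,x'\in E_{p,r}$ be near $\bar x$, let $z,z'$ be the corresponding points of the graph, and let $\Delta$ denote increments from $x$ to $x'$. Since $G_i(z)=G_i(z')=0$, convexity gives

$$D_i:=-\langle\nabla G_i(z),\Delta z\rangle\ge0,\qquad D_i':=\langle\nabla G_i(z'),\Delta z\rangle\ge0.$$

As $\Delta\nu\in H^\perp$, we obtain

$$\frac12\sum_iD_i\le\sum_i\big(\lambda_i(x)D_i+\lambda_i(x')D_i'\big)=\langle\Delta a,\Delta x\rangle+\langle\pi\Delta\nu,\pi\Delta y\rangle.\tag{5}$$

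By (3), $|\langle b_i(x),\Delta x\rangle|\le C\sum_jD_j$. The vectors $b_i(\bar x)$ span a space of dimension at least $r$. So there is a fixed linear map $w:\mathbb R^n\to\mathbb R^{n-r}$ such that, near $\bar x$,

$$\|\Delta x\|\le C\Big(\|\Delta w\|+\sum_iD_i\Big).$$

Insert (5), and shrink the neighborhood until the term with $\Delta a$ can be absorbed on the left. This gives

$$\|\Delta x\|\le C\big(\|\Delta w\|+\max\{0,\langle\pi\Delta\nu,\pi\Delta y\rangle\}\big).\tag{6}$$

The inner product is at most $\frac14\|\pi\Delta(\nu+y)\|^2$, as in Minty's parametrization [6]. Thus (4) holds with $\zeta=\pi(\nu+y)$ and $\beta=2$.

For $\alpha>1/2$ we bound the inner product by $C\|\pi\Delta\nu\|\,\|\Delta x\|^\alpha$ instead. Then (6) gives $\|\Delta x\|\le C\|\Delta w\|$ or $\|\Delta x\|^{1-\alpha}\le C\|\pi\Delta\nu\|$. Thus (4) holds with $\zeta=\pi\nu$ and $\beta=1/(1-\alpha)$.

In both cases Lemma 2.2 applies with $d=m-p$ and $\beta=1/\vartheta$. □

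## 3. Systems with separated variables

The results of Section 2 do not need separated variables. We now show that they are sharp even for separated systems that are linear in $x$.

Let $p\ge1$, $d=m-p$ and $1\le r\le\min\{n,d\}$. Call $(\varphi,F,\gamma)$ an *admissible triple* if

- $\varphi:\mathbb R^d\to\mathbb R$ and $F:\mathbb R^d\to\mathbb R^r$ are $C^1$;
- $\varphi$ and all $\varphi+F_j$ are convex;
- $\gamma:\mathbb R^r\to\mathbb R^d$ is continuous and locally $\alpha$-Hölder, and $F\circ\gamma=\mathrm{id}$.

With $y=(v,w)\in\mathbb R^d\times\mathbb R^p$, such a triple defines the convex system

$$\begin{aligned}\varphi(v)-w_1&=0,\\ w_i&=0,&& i=2,\dots,p,\\ -x_j+\varphi(v)+F_j(v)-w_1&=0,&& j=1,\dots,r.\end{aligned}\tag{7}$$

It has the $\alpha$-solution $v=\gamma(x_1,\dots,x_r)$, $w=(\varphi(v),0,\dots,0)$ on $\mathbb R^n$, and

$$\{x\in\mathbb R^r:\ DF(\gamma(x))=\mathbf 0\}\times\mathbb R^{n-r}\subseteq E_{p,r}.\tag{8}$$

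For $p=r=1$ there are two equations, and (2) fails on the left-hand set of (8).

**Example 3.1.** For $d=r$ take

$$F(v)=\|v\|^2v,\qquad\gamma(x)=\|x\|^{-2/3}x,\qquad\varphi(v)=C(\|v\|^2+\|v\|^4)$$

with $C$ large. For $d>r$ take

$$F(v)=v_{r+1}(v_1,\dots,v_r),\qquad\gamma(x)=(\|x\|^{-1/2}x,\|x\|^{1/2},\mathbf 0),\qquad\varphi(v)=\|v\|^2.$$

With $\gamma(\mathbf 0)=\mathbf 0$, these triples are admissible for $\alpha=1/3$ and $\alpha=1/2$, respectively, and $DF(\mathbf 0)=\mathbf 0$. So both exponents in Theorem 2.1 are sharp, even for convex polynomials.

For the main construction we use the slabs

$$S=S^{r,d}=\mathbb R^r\times(-1,1)^{d-r},\qquad S'=\mathbb R^r\times[-\tfrac12,\tfrac12]^{d-r}.$$

A *folding of type $(L,K;N_1,\dots,N_r)$ with constant $C$* consists of an injective $C^\infty$ map $\Phi:S\to S'$ and a $C^\infty$ function $\chi:\mathbb R^d\to\mathbb R$ such that

(F1) $\|D\Phi\|\le C/L$, $\|D^2\Phi\|\le C/L$ and $\|(D\Phi)^{-1}\|\le CL$;

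(F2) $|\Phi(z)_j-z_j/N_j|\le C$ for $j=1,\dots,r$;

(F3) $|\chi|\le C$, $\|\nabla\chi\|\le C$ and $D^2\chi\ge-CI$ everywhere, while $D^2\chi\ge KI$ on $\Phi(S)$.

**Lemma 3.2.** *Let $q\ge2$. For all sufficiently large integers $A$ and $R$, the slab $S^{1,q}$ has a folding of type $(A^qR,\,A^{q-1};\,(AR)^q)$ whose constant depends only on $q$.*

**Proof.** We compose a zigzag, which provides (F3), with a serpentine, which provides additional length. Write $z=(t,u_1,\dots,u_{q-1})$.

*The zigzag.* Put $\tau_i(t)=\operatorname{dist}(t,2A^i\mathbb Z)$ for $1\le i<q$, and $\tau_q(t)=t$. Let $\tilde\tau_i$ be the convolution of $\tau_i$ with a fixed smooth probability density supported in $[-1,1]$. The map

$$\Phi'(t,u)=A^{-q}\big(t,\ u_1+\tilde\tau_1(t),\dots,u_{q-1}+\tilde\tau_{q-1}(t)\big)$$

is injective and takes $S$ into $S'$. It satisfies (F1) and (F2) with $L=N_1=A^q$.

Denote its coordinates by $(v_q,v_1,\dots,v_{q-1})$, so that $|A^qv_i-\tau_i(t)|\le2$ for all $i$. Since $\tau_i(t)\equiv\pm t\pmod{2A^i}$, there are signs $\varepsilon_i$, depending on $t$, with

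$$\tau_i(t)+\varepsilon_i\tau_{i-1}(t)\in2A^{i-1}\mathbb Z,\qquad i=2,\dots,q.$$

For $i<q$ this number has modulus at most $2A^i$. Also $0\le\tau_1\le A$. Hence the $q$ numbers

$$v_1,\quad v_2+\varepsilon_2v_1,\quad\dots,\quad v_q+\varepsilon_qv_{q-1}\tag{9}$$

lie within $4A^{-q}$ of the set

$$Z=\mathbb Z+\{jA^{i-1-q}:\ 1\le i\le q,\ j\in\mathbb Z,\ |j|\le2A\}.$$

This set has only $O(A)$ points modulo $1$. So there is a smooth $1$-periodic function $\varrho\ge0$, with mean $\bar\varrho=O(1)$, such that $\varrho\ge A^{q-1}$ within distance $4A^{-q}$ of $Z$. Let $\theta$ be the periodic solution of $\theta''=\varrho-\bar\varrho$ with mean zero. Then $\theta$ and $\theta'$ are $O(1)$. Put

$$\chi_0(v)=\theta(v_1)+\sum_{i=2}^q\big(\theta(v_i+v_{i-1})+\theta(v_i-v_{i-1})\big).$$

We have $D^2\chi_0\ge-CI$ everywhere. On $\Phi'(S)$,

$$D^2\chi_0(\xi,\xi)\ge A^{q-1}\Big(\xi_1^2+\sum_{i=2}^q(\xi_i+\varepsilon_i\xi_{i-1})^2\Big)-C\|\xi\|^2.$$

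The linear forms (9) are independent for each of the finitely many choices of signs. Thus a fixed multiple $\chi$ of $\chi_0$ satisfies (F3) for $\Phi'$ with $K=A^{q-1}$, once $A$ is large.

*The serpentine.* In the plane take the segments $\{jc\}\times[-R/4,R/4]$, $j\in\mathbb Z$. Join them alternately at the top and at the bottom by congruent copies of one smooth U-turn. Choose $c$ and the U-turn independently of $R$, so large that the resulting smooth curve has curvature at most $1/2$ and an embedded tubular neighborhood of radius $1$.

One period of the curve has width $2c$ and length $R+O(1)$. Traverse it at constant speed in time $2cR$, and let $\sigma(t,u)$ be the point at time $t$ plus $u$ times the unit normal. Then $\sigma:\mathbb R\times(-1,1)\to\mathbb R\times[-R/2,R/2]$ is injective. The quantities $D\sigma$, $D^2\sigma$, $(D\sigma)^{-1}$ and $\sigma_1(t,u)-t/R$ are bounded independently of $R$.

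Apply $\sigma$ successively to the coordinate pairs $(t,u_1),\dots,(t,u_{q-1})$, and divide the result by $R$. This gives an injective map $\Phi'':S\to S'$ satisfying (F1) and (F2) with $L=R$ and $N_1=R^q$.

By the chain rule, $\Phi=\Phi'\circ\Phi''$ satisfies (F1) and (F2) with the stated parameters. Property (F3) persists because $\Phi(S)\subseteq\Phi'(S)$. □

**Theorem 3.3.** *Let $p\ge1$, $1\le r\le n$, $0\le\alpha<1$ and $(m-p)\vartheta>r$. Then there is a system of $p+r$ equations $g_i(x)+h_i(y)=0$, with linear $g_i$ and convex $C^1$ functions $h_i:\mathbb R^m\to\mathbb R$, which has an $\alpha$-solution on $\mathbb R^n$ with $E_{p,r}=\mathbb R^n$.*

**Proof.** By (8) we need an admissible triple with $DF\circ\gamma=\mathbf 0$.

*Step 1: a sequence of foldings.* The hypothesis says that $d>2r$ and $\alpha<1-r/d$. Write $d=q_1+\dots+q_r$ with integers $q_j\ge\lfloor d/r\rfloor\ge2$. Choose positive integers $a,b$ such that every $q_j-1$ divides $a$ and

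$$\frac{\alpha d}{r}-1<\frac ab<\frac dr-2.\tag{10}$$

For a large integer $T$ put

$$K=T^a,\qquad L=T^{a+b},\qquad N=T^{bd/r}.$$

By (10),

$$N^\alpha/L\to0,\qquad K/L\to0,\qquad L^2/(KN)\to0\qquad(T\to\infty).\tag{11}$$

Since $a/b<q_j-1$, both $A_j=T^{a/(q_j-1)}$ and $R_j=T^b/A_j$ are positive integer powers of $T$. Lemma 3.2 gives a folding of $S^{1,q_j}$ of type $(L,K;T^{bq_j})$. Take the Cartesian product of these maps and the sum of their functions $\chi$. After reordering coordinates, this is a folding of $S=S^{r,d}$, with a constant $C\ge1$ independent of $T$.

The factors $T^{bq_j}$ may differ, so we permute them cyclically. For $l\ge1$ let $(\Phi_l,\chi_l)$ be the product folding with $N_{l,j}=T^{bq_{j+l}}$, the index $j+l$ being taken modulo $r$. Put

$$M_{0,j}=1,\qquad M_{l,j}=N_{1,j}\cdots N_{l,j}.$$

Any $r$ consecutive factors have product $N^r$. Hence, for fixed $T$, the ratio $M_{l,j}/N^l$ lies between two positive constants.

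*Step 2: transport of Hessians.* Put $\Psi_0=\mathrm{id}$, $\Psi_l=\Phi_1\circ\dots\circ\Phi_l$ and $S_l=\Psi_l(S)$. Each $\Psi_l$ is a diffeomorphism onto the open set $S_l$, and

$$\|D\Psi_l\|\le(C/L)^l,\qquad\|(D\Psi_l)^{-1}\|\le(CL)^l.\tag{12}$$

The bilinear maps $\Gamma_l=(D\Psi_l)^{-1}D^2\Psi_l$ satisfy

$$\Gamma_l=(D\Phi_l)^{-1}\big[(\Gamma_{l-1}\circ\Phi_l)(D\Phi_l,D\Phi_l)+D^2\Phi_l\big].$$

Thus $\|\Gamma_l\|_\infty\le C^3L^{-1}\|\Gamma_{l-1}\|_\infty+C^2$. For $L\ge2C^3$ it follows that $\|\Gamma_l\|_\infty\le2C^2$ for all $l$.

Fix a smooth cutoff $0\le\zeta\le1$ which depends only on the last $d-r$ coordinates, equals $1$ near $S'$, and is supported in $\mathbb R^r\times[-\frac34,\frac34]^{d-r}$. For smooth $f$ on $S$, define $[f]_l=(\zeta f)\circ\Psi_l^{-1}$ on $S_l$ and $[f]_l=0$ elsewhere. By (F2), $\Psi_l$ is proper on the support of $\zeta$. So the images of this support and of $S'$ are closed, and $[f]_l$ is smooth on $\mathbb R^d$.

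For $v=\Psi_l(z)$ and $\xi=D\Psi_l(z)\eta$, the chain rule gives

$$D^2[f]_l(v)(\xi,\xi)=D^2(\zeta f)(z)(\eta,\eta)-\langle\nabla(\zeta f)(z),\Gamma_l(z)(\eta,\eta)\rangle.\tag{13}$$

Define the quadratic form $Q_l(\xi)=\|\eta\|^2$ at points of $S_l$, and put $Q_l=0$ elsewhere. By (F1), $Q_l\le C^2L^2Q_{l-1}$ on $S_l$.

For $l\ge1$ and $1\le j\le r$ put

$$X_l=[\chi_l]_{l-1},\qquad Y_{l,j}=\big[z_j/N_{l,j}-\Phi_l(z)_j\big]_l.$$

By (F1)–(F3), (12) and (13), there is a constant $B\ge1$, independent of $l$ and of large $T$, with the following properties. The functions $X_l$ and $Y_{l,j}$ are bounded by $B$, and their gradients by $B(CL)^l$. Everywhere,

$$D^2X_l\ge-BQ_{l-1},\qquad D^2Y_{l,j}\ge-BQ_l.\tag{14}$$

On $S_l$ the cutoff in $X_l$ equals $1$, and there

$$D^2X_l\ge\frac K2Q_{l-1}\ge\frac K{BL^2}Q_l.$$

With $\lambda=K/(2B^2L^2)$ we therefore have

$$D^2X_l\ge2B\lambda Q_l-BQ_{l-1}\qquad\text{on }\mathbb R^d.\tag{15}$$

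Using (11), we now fix $T$ so large that also

$$C/L<N^{-\alpha},\qquad CL\lambda<1,\qquad\lambda N\ge1.\tag{16}$$

By the last inequality and Step 1, there is $\mu>0$ with $1/M_{l-1,j}\le\mu\lambda^l$ for all $l\ge1$ and all $j$.

*Step 3: the convex functions.* Define

$$\varphi(v)=\mu\Big(B\|v\|^2+\sum_{l\ge1}\lambda^{l-1}X_l(v)\Big),\qquad F_j(v)=v_j+\sum_{l\ge1}\frac{Y_{l,j}(v)}{M_{l-1,j}}.$$

Since $CL\lambda<1$, both series converge uniformly together with their gradients. So $\varphi$ and $F$ are $C^1$.

By (15) and telescoping, the $l$-th partial sum of $\varphi$ has Hessian at least $\mu B\sum_{i=0}^l\lambda^iQ_i$. By (14), the $l$-th partial sum of $F_j$ has Hessian at least $-\mu B\sum_{i=1}^l\lambda^iQ_i$. Hence $\varphi$ and $\varphi+F_j$ are limits of convex functions and are convex.

*Step 4: the solution.* For $x\in\mathbb R^r$ put

$$\gamma_l(x)=\Psi_l(M_{l,1}x_1,\dots,M_{l,r}x_r,\mathbf 0).$$

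By (F2), (12) and the convexity of $S$, we have $\|\gamma_{l+1}-\gamma_l\|_\infty=O((C/L)^l)$. So $\gamma_l$ converges uniformly to a continuous map $\gamma$, with error $O((C/L)^l)$.

The Lipschitz constant of $\gamma_l$ is $O((CN/L)^l)$. For $N^{-l-1}<\|x-x'\|\le N^{-l}$, (16) therefore gives

$$\|\gamma(x)-\gamma(x')\|=O((C/L)^l)=O(\|x-x'\|^\alpha).$$

The sets $\Psi_l(S')$ are closed and decreasing, so each of them contains $\gamma(x)$. Fix $j$ and put $t_l=(\Psi_l^{-1})_j/M_{l,j}$ on $S_l$. Near $\Psi_l(S')$ we have

$$Y_{l,j}/M_{l-1,j}=t_l-t_{l-1}.$$

Hence the $l$-th partial sum of $F_j$ equals $t_l$ near this set. By (12),

$$\|\nabla t_l\|\le(CL)^l/M_{l,j}\le\mu\lambda(CL\lambda)^l\to0.$$

Thus $\nabla F_j(\gamma(x))=\mathbf 0$. Finally, the $l$-th partial sum takes the value $t_l(\gamma_l(x))=x_j$ at $\gamma_l(x)$. Uniform convergence gives $F_j(\gamma(x))=x_j$. □

In the remaining range, the exponent of Theorem 2.3 cannot be lowered. The proof uses a random projection in the manner of [5] and [3].

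**Theorem 3.4.** *Let $p\ge1$, $1\le r\le\min\{n,m-p\}$, $0\le\alpha<1$ and $(m-p)\vartheta\le r$. For each $\varepsilon>0$ there is a system* (7) *with an $\alpha$-solution such that*

$$\dim_HE_{p,r}\ge n-r+(m-p)\vartheta-\varepsilon.$$

**Proof.** We may assume $\alpha\ge1/2$. Choose $0<\tau<\kappa<1/\alpha-1$ and $\eta>0$ such that, with $\sigma=d\tau/(1+\kappa)$,

$$(1+\kappa)(1+\eta)\le1/\alpha,\qquad\sigma/(1+\eta)\ge d\vartheta-\varepsilon.$$

Then $\sigma<d\vartheta\le r$.

Let $Z\subset[0,1]$ be the symmetric Cantor set with ratio $2^{-1/\tau}$, and put

$$f(t)=\int_0^t\operatorname{dist}(u,Z)^\kappa\,du.$$

The derivative $f'$ is continuous. It has locally bounded variation because $\sum_j2^j2^{-j\kappa/\tau}<\infty$. Integrating its variation function gives a convex $C^1$ function $\psi$ such that $\psi\pm f$ are convex.

Every interval contains a subinterval of proportional length that misses $Z$. Hence $|f(t)-f(t')|\ge c|t-t'|^{1+\kappa}$ for all $t,t'$. For $t,t'\in Z$ we also have $|f(t)-f(t')|\le|t-t'|^{1+\kappa}$. Thus $f^{-1}:\mathbb R\to\mathbb R$ is Hölder continuous with exponent $1/(1+\kappa)$. Moreover, $X=f(Z)^d$ satisfies $0<\mathcal H^\sigma(X)<\infty$, and for $h\le\varrho$ an $h$-separated subset of $X$ of diameter at most $\varrho$ has $O((\varrho/h)^\sigma)$ points.

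Let $P$ be an $r\times d$ matrix with independent entries uniformly distributed in $[-1,1]$. For $\xi\ne\mathbf 0$, the probability that $\|P\xi\|\le h\|\xi\|$ is $O(h^r)$. Fix $u\in X$. The shell

$$\{u'\in X:\ 2^{-j}\le\|u'-u\|\le2^{1-j}\}$$

has a $2^{-j(1+\eta)}$-net with $O(2^{j\eta\sigma})$ points. So the probability that it contains a point with $\|P(u'-u)\|\le\|u'-u\|^{1+\eta}$ is $O(2^{-j\eta(r-\sigma)})$.

These probabilities are summable. By the Borel–Cantelli lemma and Fubini's theorem, there are a surjective $P$ and a set $X'\subseteq X$ of positive $\mathcal H^\sigma$-measure and small diameter such that

$$\|P(u'-u)\|\ge\|u'-u\|^{1+\eta},\qquad u,u'\in X'.$$

The inverse of $P|_{X'}$ is Hölder continuous with exponent $1/(1+\eta)$, so $\dim_HP(X')\ge\sigma/(1+\eta)$. Its component orthogonal to $\ker P$ is linear. Extend its component in $\ker P$ to $\mathbb R^r$ with the same exponent, coordinate by coordinate. This gives a right inverse $u(x)$ of $P$ which is locally Hölder continuous with that exponent. Put

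$$\varphi(v)=\sum_i\psi(v_i),\qquad F(v)=P\big(f(v_1),\dots,f(v_d)\big),\qquad\gamma_i(x)=f^{-1}(u_i(x)).$$

This triple is admissible, since $|P_{ji}|\le1$ and $(1+\kappa)(1+\eta)\le1/\alpha$. For $x\in P(X')$ we have $\gamma(x)\in Z^d$, hence $DF(\gamma(x))=\mathbf 0$. Now (8) gives the assertion. □

Combining the two sections gives an exact criterion.

**Corollary 3.5.** *Let $1\le p<m$, $1\le r\le n$ and $0\le\alpha<1$. The following are equivalent:*

(i) *$m-p>2r$ and $\alpha<1-\dfrac r{m-p}$.*

(ii) *For some system* (1) *and some $\alpha$-solution, $E_{p,r}$ has positive Lebesgue measure.*

(iii) *For some additively separated system* (1) *and some $\alpha$-solution, $E_{p,r}=\mathbb R^n$.*

**Proof.** Condition (i) says that $(m-p)\vartheta>r$. It implies (iii) by Theorem 3.3, and (iii) implies (ii). If (i) fails, the exponent in Theorem 2.3 is at most $n$, so $E_{p,r}$ is a Lebesgue null set. □

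**Remark.** By Theorem 2.1(i), every failure of (2) belongs to $E_{1,1}$. Hence (2) holds almost everywhere along every continuous solution if $m\le3$. For $m\ge4$ it holds almost everywhere along every $\alpha$-solution with $\alpha\ge(m-2)/(m-1)$, while for each smaller $\alpha$ it can fail at every parameter.

Theorem 2.1 also shows that the solutions in Theorem 3.3 must be nowhere differentiable. For $\alpha>1/2$, the systems there cannot be $C^2$ near any point of the graph.
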